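# The worst-case size of linear and conic formulations that detect savings from affine adjustability

Claude

*Autonomous unpublished manuscript*

**Abstract** An uncertain linear program of size $N$, with fixed recourse and $L$ perturbations in a box, has a robust counterpart (RC) of size $O(N)$ and an affinely adjustable robust counterpart (AARC) of size $O(NL)$. We ask whether a smaller formulation can at least reveal that adjustability lowers the cost whenever the AARC does. The formulation may use any adjustable policies, but it must serve all cost vectors. We prove that in the worst case it needs $\Omega(NL)$ linear inequalities, for every $L\le N$. The same bound holds for convex conic constraints of bounded dimension, and semidefinite formulations need $\Omega(NL/\ln^8N)$ matrix entries. The instances have coefficients $0,\pm1$ and only right-hand-side uncertainty. For algorithms that see the cost vector, the hyperclique hypothesis rules out running time $O(N^{2-\varepsilon})$.

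**Keywords** Adjustable Robust Counterpart · Affinely Adjustable Robust Counterpart · Box Uncertainty Sets · Extended Formulations

## 1 Introduction

The robust counterpart (RC) of an uncertain linear program fixes every decision before the data are known. In the adjustable robust counterpart (ARC) of Ben-Tal et al (2004), some decisions wait for the data. Requiring those decisions to be affine in the data gives the affinely adjustable robust counterpart (AARC). For a minimization problem, the optimal values satisfy $Z_{ARC}\le Z_{AARC}\le Z_{RC}$.

With fixed recourse and box uncertainty the AARC is a linear program, but it repeats the recourse matrix once for each perturbation. Its size can therefore be quadratic in that of the RC. This led Haddad-Sisakht and Ryan (2018) to ask how one can learn that adjustability lowers the cost without solving the AARC. They gave a sufficient condition, obtained by freeing one coefficient of the affine rule and pricing it with an optimal dual solution of the RC. It is natural to hope for a test that misses no saving and is still much smaller than the AARC. Such a test would only have to find some saving, however slight, and it could use nonaffine policies to do so.

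This paper shows that no such test exists among linear formulations that are fixed before the cost vector is chosen. We construct an uncertain program of size $N$ with $L$ perturbations, together with $\Omega(NL)$ cost vectors for which affine adjustability lowers the cost. All of these cost vectors share an optimal primal–dual pair of the RC. A formulation with $R$ inequalities whose solutions are feasible for the ARC finds a saving for only $O(R)$ of them. The size of the AARC is thus optimal in the worst case, up to a constant factor. The result extends to conic constraints of bounded dimension and, with a polylogarithmic loss, to the number of matrix entries of a semidefinite formulation. For arbitrary algorithms, the same program gives a conditional lower bound on running time.

Section 2 defines the formulations under study. Section 3 contains the construction and the proofs. Section 4 applies the results to screening procedures and to a closed-loop supply chain, and Section 5 concludes.

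## 2 Preliminaries

Consider the uncertain constraints

$$\Big(A^0+\sum_{l=1}^L\xi^lA^l\Big)x+Dy\le b^0+\sum_{l=1}^L\xi^lb^l,\qquad x,y\ge0,\qquad \xi\in[-1,1]^L, \tag{1}$$

where $x$ is non-adjustable and $y$ is adjustable. The objective is $c^Tx$, since a cost on $y$ can be moved to the constraints. The *size* $N$ is the total number of variables, constraints and nonzero entries of $D$, $A^l$ and $b^l$, $l=0,\dots,L$. Every perturbation is assumed to occur, so $L\le N$.

Let $X_{RC}\subseteq X_{AARC}\subseteq X_{ARC}$ be the sets of $x$ for which (1) can be satisfied for all $\xi$ by a constant, an affine and an arbitrary function $y(\xi)$, respectively. The minima of $c^Tx$ over these sets are $Z_{RC}(c)$, $Z_{AARC}(c)$ and $Z_{ARC}(c)$.

Include $y\ge0$ among the rows of (1) and substitute $y=\pi^0+\sum_l\xi^l\pi^l$. Row $i$ of the AARC becomes

$$a_i^0x+d_i\pi^0+\sum_{l=1}^Ls_{il}\le b_i^0,\qquad -s_{il}\le a_i^lx+d_i\pi^l-b_i^l\le s_{il},\quad l=1,\dots,L. \tag{2}$$

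This system has $O(NL)$ variables, inequalities and nonzeros. In the RC, $\pi^l=0$ for $l\ge1$, and $s_{il}$ is needed only when $[a_i^l,b_i^l]\ne0$. The RC therefore has size $O(N)$.

**Definition 1** A **formulation** consists of linear equations in $x$ and auxiliary variables $z$, together with $R\ge1$ constraints $S_r(x,z)\in K_r$. Each $S_r$ is an affine map and each $K_r$ is a closed convex cone. The formulation is **safe** if $x\in X_{ARC}$ for all its feasible points $(x,z)$.

Linear inequalities correspond to $K_r=\mathbb R_+$. Equations and auxiliary variables will not be counted, and the coefficients may be arbitrary real numbers.

**Definition 2** A safe formulation **detects** $c$ if it has a feasible point with $c^Tx<Z_{RC}(c)$. It is **complete** if it detects every $c$ with $Z_{AARC}(c)<Z_{RC}(c)$.

Detection certifies that $Z_{ARC}(c)<Z_{RC}(c)$. The AARC itself is safe and complete.

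We use the following form of the factorization principle of Yannakakis (1991) and Gouveia et al (2013).

**Lemma 1** *Let $f(x)$ be a linear function that is nonnegative on the nonempty feasible set $P$ of a formulation. Then there are $\beta\ge0$ and $B_1,\dots,B_R$ such that*

$$f(x)=\beta+\sum_{r=1}^R\langle S_r(x,z),B_r\rangle\qquad\text{on }P,$$

*with every term nonnegative on $P$. If $K_r$ is a semidefinite cone, $B_r$ can be taken positive semidefinite.*

*Proof* Take $\bar p$ in the relative interior of $P$, and let $K_r'$ be the smallest face of $K_r$ containing $S_r(\bar p)$. Then $S_r(P)\subseteq K_r'$, and $S_r(\bar p)$ lies in the relative interior of $K_r'$. Hence $P=\{p\in\operatorname{aff}P:S_r(p)\in K_r'\ \forall r\}$, and this system is strictly feasible when each $K_r'$ is viewed in its own span. Conic duality gives the identity with $\beta=\inf_Pf$ and with $B_r$ in the dual of $K_r'$ within that span. A face of a semidefinite cone is self-dual within its span. □

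## 3 Size of formulations that detect $Z_{ARC}<Z_{RC}$

Earlier work on the adjustability gap gives conditions for its presence or absence. Ben-Tal et al (2004) and Marandi and den Hertog (2018) treat constraint-wise uncertainty. Haddad-Sisakht and Ryan (2018) single out pairs of constraints that bound an adjustable variable from opposite sides at opposite ends of a perturbation's range. Wei and Zhang (2024) characterize the absence of a gap under polyhedral uncertainty and verify it by mixed-integer programming. Concerning size, Lu and Sturt (2022) show that production–inventory models have sparse optimal affine rules, which can be computed by a small program once their support is known. We know of no earlier lower bound on the size of formulations that replace the AARC.

The closest lower bounds concern extended formulations of polytopes. Table 1 lists them. Fawzi and Parrilo (2013) also studied products of semidefinite cones of fixed order.

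**Table 1** Related lower bounds on formulation size

| Paper | Object | Lower bound |
|---|---|---|
| Kaibel and Weltge (2015) | Correlation polytope with $2^n$ vertices | $1.5^n$ inequalities |
| Kwan et al (2022) | A polytope with at most $n$ vertices in dimension $n^{o(1)}$ | $n^{1-o(1)}$ inequalities |
| Lee et al (2015) | Pattern matrices of functions of sum-of-squares degree $d+2$ | Semidefinite order $\Omega((n/\log n)^{d/4})$ |
| arXiv:2612.14834 | Spanning tree polytope | Near-cubic number of inequalities |
| This paper | Any safe and complete formulation of (3) below | $\Omega(NL)$ inequalities, matching (2) |

From Lee et al (2015) we take the strategy of testing a factorization against a signed density and reducing to low-degree polynomials. The density is of the kind that Grigoriev (2001) and Schoenebeck (2008) built for contradictory parity equations. Two further things are needed here. The hard inequalities must hold on all of $X_{ARC}$, and the estimate must lose only a constant for each linear constraint.

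**The uncertain program.** Fix integers $1\le k\le n$ and write $[n]=\{1,\dots,n\}$. Let $I=\{1,2,3\}$ and $J=\{4,5,6\}$, and let $E$ be the set of all 20 triples in $[6]$. Put $V=[k]^3\times[n]^3$, with elements $v=(q,j)$. For $e\in E$, let $v_e$ be the restriction of $v$ to the positions in $e$, and let $V_e=\{v_e:v\in V\}$.

The vector $x$ consists of 20 tables $x_e$, with one entry $x_e(\alpha)$ for each *cell* $(e,\alpha)$, $\alpha\in V_e$. Call $x$ *consistent* if, for every $e\ne I,J$, the table $x_e$ has the same marginal sums as $x_I$ on the positions $e\cap I$, and the same marginal sums as $x_J$ on the positions $e\cap J$. All tables then have the same total, denoted by $\theta(x)$. The adjustable vector $y$ has the same shape as $x$. The constraints are

$$\begin{aligned}&x\text{ and }y\text{ are consistent},\qquad 0\le y\le x,\\ &y_I(q)\le1+\xi^q,\qquad x_I(q)-y_I(q)\le1-\xi^q,\qquad q\in[k]^3.\end{aligned} \tag{3}$$

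Every variable occurs in a bounded number of constraints, so $N=\Theta(n^3)$ and $L=k^3$. All coefficients are $0$ or $\pm1$. Each perturbation occurs in just two right-hand sides, in the opposing pattern studied by Haddad-Sisakht and Ryan (2018).

Let $\Gamma=2^{49}$. For each $v\in V$ define a cost vector $c^v$ by

$$(c^v)^Tx=-\sum_qx_I(q)+\Gamma\sum_{e\ne I}\ \sum_{\alpha\ne v_e}x_e(\alpha). \tag{4}$$

**Proposition 1** *There is an absolute constant $C$ such that (3) and the $k^3n^3=\Theta(NL)$ cost vectors (4) have the following properties.*

1. *For every $v\in V$, $Z_{RC}(c^v)=0$ and $Z_{AARC}(c^v)=Z_{ARC}(c^v)=-2$. One primal–dual pair of the RC is optimal for all $v$.*
2. *A safe formulation detects at most $C\sum_{r=1}^R\omega_r$ of the vectors $c^v$. Here $\omega_r=d^2\ln^8(2d)$ if $K_r$ is the semidefinite cone of order $d$, and $\omega_r=(Cd)^d$ if $K_r$ is any other closed convex cone in $\mathbb R^d$.*

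**Corollary 1** *For all sufficiently large $N$ and all $1\le L\le N$, there is a program (1) of size at most $N$, with at most $L$ perturbations, for which every safe and complete formulation has*

- *$\Omega(NL)$ inequalities, if it is linear;*
- *$\Omega_d(NL)$ conic constraints, if all its cones lie in spaces of dimension at most $d$;*
- *$\Omega(NL/\ln^8N)$ matrix entries $\sum_rd_r^2$, if its cones are semidefinite of orders $d_r$.*

*The first two bounds are attained by (2).*

The proof has three steps. We find inequalities valid for $X_{ARC}$. We then construct a signed density that gives their slacks a negative average at any point that detects $c^v$. Finally, we bound how much of this negativity one conic constraint can supply.

Let $\mathbf 1^v$ be the consistent vector with ones in the 20 cells $(e,v_e)$ and zeros elsewhere.

**Lemma 2** *Let $h\ge0$ be indexed by the cells, and let $\emptyset\ne Q\subseteq[k]^3$. Suppose that for $v=(q,j)$ with $q\in Q$, each $h_e(v_e)$ is independent of $q$, and $h^T\mathbf 1^v\ge1$. Then*

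$$h^Tx\ge\sum_{q\in Q}x_I(q)\qquad\forall x\in X_{ARC}.$$

*Proof* Let $y$ be feasible for $x$ in the scenario with $\xi^q=1$ on $Q$ and $\xi^q=-1$ elsewhere. Then $y_I$ equals $x_I$ on $Q$ and vanishes elsewhere. Write $\bar h_e(j)$ for the common value of $h_e(v_e)$. It depends only on the coordinates of $j$ in $e\cap J$.

Let $e\ne I,J$. If $y_e(\alpha)>0$, consistency with $y_I$ shows that $\alpha$ agrees on $e\cap I$ with some $q\in Q$. So $h_e(\alpha)=\bar h_e(j)$ for every $j$ that agrees with $\alpha$ on $e\cap J$. Consistency with $y_J$ now gives

$$h_e^Ty_e=\sum_j\bar h_e(j)y_J(j).$$

This identity is immediate for $e=J$. It holds for $e=I$ because $\bar h_I$ is constant and the tables have equal totals. Summing over $e$ gives $h^Tx\ge h^Ty\ge\theta(y)=\sum_{q\in Q}x_I(q)$. □

To choose $h$, let $E_i$ be the set of the ten triples containing $i$. Let $G_i\subseteq\mathbb F_2^E$ be the group of even-weight vectors supported on $E_i$, so that $|G_i|=2^9$. Fix an odd-weight vector $\sigma^0\in\mathbb F_2^E$. For $w\in G=G_1\times\dots\times G_6$ define

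$$\sigma(w)=\sigma^0+w_1+\dots+w_6.$$

The coordinate $\sigma_e(w)\in\{0,1\}$ depends only on the $w_i$ with $i\in e$. Since $\sigma(w)$ has odd weight, at least one coordinate equals one.

A *symbol* is a pair $(i,a)$, where $a$ is a possible value in position $i$. We identify $v\in V$ with its set of six symbols. A *labeling* $W$ assigns an element of $G_i$ to each symbol $(i,a)$, and $W_v\in G$ lists the labels of $v$. Define $h^W$ by $h^W_e(v_e)=\sigma_e(W_v)$.

Group the elements $q\in[k]^3$ by their three labels. There are at most $2^{27}$ groups, and Lemma 2 applies to each. Adding the resulting inequalities gives

$$f_W(x):=(h^W)^Tx-2^{-27}\theta(x)\ge0\qquad\forall x\in X_{ARC},\ \forall W. \tag{5}$$

All expectations below are uniform, over $G$ or over labelings. The characters of these groups take the values $\pm1$. The *support* of a character is the set of positions, or symbols, on which it depends.

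**Lemma 3** *There is a function $\Lambda:G\to[-2^{20},2^{20}]$ such that*

1. *$\mathbb E\Lambda=1$ and $\mathbb E[\Lambda\sigma_e]=0$ for every $e\in E$;*
2. *$\mathbb E[\Lambda g^2]\ge0$ whenever $g$ is a linear combination of characters of which no two, distinct or equal, have supports with union $[6]$.*

*Proof* For $F\subseteq E$ let $\psi_F=(-1)^{\sum_{e\in F}\sigma_e}$, which is a character up to sign. We have $\psi_F\psi_{F'}=\psi_{F\triangle F'}$. Moreover, $\psi_F$ is independent of $w_i$ exactly when $F\cap E_i$ is $\emptyset$ or $E_i$. Call $F$ *small* if some position belongs to none of its triples. Then

$$F,F'\text{ small and }\psi_{F\triangle F'}\text{ independent of }w_i\ \Longrightarrow\ (F\triangle F')\cap E_i=\emptyset. \tag{6}$$

Indeed, some triple contains $i$, a position missed by $F$ and a position missed by $F'$. That triple lies in $E_i$ but not in $F\triangle F'$.

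By (6), the functions $\psi_F$ with $F$ small are orthonormal. Let $\Lambda$ be their sum. Then $|\Lambda|\le2^{20}$ and $\mathbb E[\Lambda\psi_F]=1$ for small $F$. Taking $F=\emptyset$ and $F=\{e\}$ proves part 1, because $\sigma_e=(1-\psi_{\{e\}})/2$.

For part 2, call two characters occurring in $g$ equivalent if their product is $\pm\psi_F$ with $F$ small. The product of any two characters occurring in $g$ is independent of some $w_i$, so (6) makes this relation transitive. Inequivalent characters satisfy $\mathbb E[\Lambda\psi\psi']=0$. The part of $g$ in the class of $\psi$ has the form $\psi\sum_Ft_F\psi_F$ with each $F$ small. By (6), the symmetric differences of these sets $F$ are also small. The class therefore contributes $(\sum_Ft_F)^2\ge0$ to $\mathbb E[\Lambda g^2]$. □

Put $\eta=2^{-56}$ and $\Delta=2^{-21}\Lambda+\eta$, so that $|\Delta|\le1$. We write $\|\cdot\|$ for the spectral norm.

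**Lemma 4** *There is an absolute constant $u_0\ge1$ with the following property. Let $u\ge u_0$ and $T\subseteq V$. Let $S_v$, $v\in T$, be positive semidefinite matrices of order $d$ with $\sum_vS_v\preceq\mathrm{Id}$ and $\sum_v\|S_v\|^2\le2u^{-8}$. Then $H(W)=\sum_v\Delta(W_v)S_v$ satisfies*

$$\mathbb E\max\{0,\,-\lambda_{\min}(H)-3u^{-1/5}\}\le3de^{-u}.$$

*Proof* Let $g(W)=\sum_\psi\hat g(\psi)\psi(W)$ take values in $\mathbb R^d$ and have degree at most $\ell$, meaning that each of its characters depends on at most $\ell$ symbols. We first show that

$$\mathbb E[g^THg]\ge-\frac{128\sqrt2}{\eta}\,\ell^3u^{-4}\,\mathbb E|g|^2. \tag{7}$$

Assume $\mathbb E|g|^2=1$. For a set $U$ of symbols and for $v\in T$ define

$$\phi(U)=\sum_{\psi:\ \operatorname{supp}\psi\supseteq U}|\hat g(\psi)|^2,\qquad \tau_v=\Big(\sum_{U\subseteq v}\phi(U)\phi(v\setminus U)\Big)^{1/2}.$$

Since $\sum_{|U|=i}\phi(U)\le\binom\ell i$,

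$$\sum_v\tau_v^2\le\sum_{i=0}^6\binom\ell i\binom\ell{6-i}=\binom{2\ell}6\le\ell^6. \tag{8}$$

Fix $v$, and call $U\subseteq v$ *heavy* if $\phi(U)>\tau_v$. Two heavy sets $U,U'$ cannot have union $v$, because that would give

$$\tau_v^2\ge\phi(U)\phi(v\setminus U)\ge\phi(U)\phi(U')>\tau_v^2.$$

Write $g=g_1+g_2$, where $g_1$ collects the characters whose supports meet $v$ in a heavy set. As $v$ has 64 subsets, $\mathbb E|g_2|^2\le64\tau_v$.

Let $\gamma_i=(\mathbb E[g_i^TS_vg_i])^{1/2}$. Once the labels outside $v$ are fixed, Lemma 3 applies to each coordinate of $S_v^{1/2}g_1$. Hence $\mathbb E[\Delta(W_v)g_1^TS_vg_1]\ge\eta\gamma_1^2$. By $|\Delta|\le1$ and the Cauchy–Schwarz inequality,

$$\mathbb E[\Delta(W_v)g^TS_vg]\ge\eta\gamma_1^2-2\gamma_1\gamma_2-\gamma_2^2\ge-\frac2\eta\gamma_2^2\ge-\frac{128}\eta\|S_v\|\tau_v.$$

Summing over $v$ and applying Cauchy–Schwarz with (8) proves (7).

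Now let $\varepsilon=u^{-1/5}$ and $m=\lceil u^{6/5}\rceil$. The columns of $(\mathrm{Id}-H)^m$ have degree at most $6m$. For $\ell=6m$ the coefficient in (7) has magnitude $O(u^{-2/5})$, which is at most $\varepsilon$ when $u_0$ is large. Summing (7) over the columns gives

$$\mathbb E\operatorname{tr}p(H)\ge0,\qquad\text{where } p(t)=(t+\varepsilon)(1-t)^{2m}.$$

The eigenvalues of $H$ lie in $[-1,1]$, where $p(t)\le2(1+\varepsilon)^{2m}$. For $t\le-3\varepsilon$ we have $p(t)\le-\frac23|t|(1+\varepsilon)^{4m}$, because $1+3\varepsilon\ge(1+\varepsilon)^2$. Therefore

$$\mathbb E\sum_{i:\ \lambda_i(H)\le-3\varepsilon}|\lambda_i(H)|\le3d(1+\varepsilon)^{-2m}\le3de^{-\varepsilon m}\le3de^{-u}.\qquad\square$$

The next lemma bounds the contribution of one constraint. Its bounds do not depend on $k$ or $n$.

**Lemma 5** *There are absolute constants $C_1,C_2$ such that the following hold for every $T\subseteq V$ and every matrix $M(v,W)\in[0,1]$ indexed by $v\in T$ and labelings $W$.*

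1. *If $M(v,W)=\langle S_v,B(W)\rangle$ with positive semidefinite factors of order $d$, then*
$$\sum_{v\in T}\mathbb E[(\Delta(W_v)+\eta)M(v,W)]\ge-C_1d^2\ln^8(2d).$$
2. *If $M$ has rank at most $d$, then*
$$\sum_{v\in T}\mathbb E[(\Delta(W_v)+2\eta)M(v,W)]\ge-(C_2d)^d.$$

*Proof* For part 1, put $\mu=\sum_{v\in T}\mathbb EM(v,W)$, and let $\kappa$ be a large absolute constant with $\kappa\ln2\ge u_0$. We remove elements of $T$ in rounds. Let $T'$ be the remaining set, and write $s=|T'|=d^2u^8$. We stop when $u\le\kappa\ln(2d)$.

In a round, let $\Sigma=\sum_{v\in T'}S_v$ and set

$$S_v'=\Sigma^{-1/2}S_v\Sigma^{-1/2},\qquad B'=\Sigma^{1/2}B\Sigma^{1/2},$$

using the pseudoinverse if necessary. These matrices still factor $M$ on $T'$. They satisfy

$$\sum_{v\in T'}S_v'\preceq\mathrm{Id},\qquad \operatorname{tr}B'(W)=\sum_{v\in T'}M(v,W)\le s,\qquad \mathbb E\operatorname{tr}B'\le\mu.$$

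Remove every $v$ with $\operatorname{tr}S_v'\le2d/s$. The traces sum to at most $d$, so at least half of $T'$ is removed. The removed matrices satisfy $\sum\|S_v'\|^2\le2d^2/s=2u^{-8}$. Form $H$ from them. By Lemma 4, their contribution to $\sum_v\mathbb E[\Delta(W_v)M(v,W)]$ is

$$\mathbb E\langle H,B'\rangle\ge-3u^{-1/5}\mu-3sde^{-u}\ge-3u^{-1/5}(\mu+1).$$

The last step uses $sde^{-u}=d^3u^8e^{-u}\le u^{-1/5}$, which holds for all $u>\kappa\ln(2d)$ when $\kappa$ is large.

From one round to the next, $u$ falls by a factor of at least $2^{1/8}$, and in every round it exceeds $\kappa\ln2$. The sum of $3u^{-1/5}$ over all rounds is thus at most $3(\kappa\ln2)^{-1/5}/(1-2^{-1/40})$, which is at most $\eta$ when $\kappa$ is large. At most $\kappa^8d^2\ln^8(2d)$ elements remain at the end, and each contributes at least $-1$. This proves part 1.

For part 2, discard zero rows, and put $\mu_v=\mathbb EM(v,W)$ and $\rho_v=M(v,\cdot)/\mu_v$. Among the $\rho_v$ choose a basis of their span of maximum volume. By Cramer's rule, every $\rho_v$ has coordinates in $[-1,1]$ in this basis. Divide $T$ into at most $\lceil2d/\eta\rceil^d$ classes, within which each coordinate varies by at most $\eta/d$. The basis functions are nonnegative with mean one, so $\mathbb E|\rho_v-\rho_{v'}|\le\eta$ within a class.

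In each class choose $v'$ with the largest $\mu_{v'}$, and put $M'(v,W)=\mu_v\rho_{v'}(W)$. Then $0\le M'(v,W)\le M(v',W)\le1$, so part 1 with $d=1$ applies to $M'$ on the class. In row $v$ we have $\mathbb EM'=\mu_v$ and $\mathbb E|M-M'|\le\eta\mu_v$. Hence

$$\mathbb E[(\Delta(W_v)+2\eta)M]\ge\mathbb E[(\Delta(W_v)+\eta)M'].$$

Each class therefore contributes at least $-C_1$. □

*Proof of Proposition 1* In the RC, (3) forces $x_I(q)\le y_I(q)\le0$, so $x=y=0$ is the only feasible point. Adding the $2L$ uncertain constraints at their worst cases gives $\sum_qx_I(q)\le0$. These unit multipliers are dual optimal for every cost vector that is at least $-1$ on table $I$ and nonnegative elsewhere.

For $v=(q,j)$, the choice

$$x=2\cdot\mathbf 1^v,\qquad y(\xi)=(1+\xi^q)\mathbf 1^v \tag{9}$$

is feasible for the AARC and has cost $-2$ under $c^v$.

Let $\nu_v(x)$ denote the double sum in (4). For consistent $x\ge0$, comparing $x_I$ with the tables $\{i,4,5\}$, $i\in I$, gives

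$$\sum_{q'\ne q}x_I(q')\le\nu_v(x). \tag{10}$$

Every $x\in X_{ARC}$ has $x_I(q)\le2$. Thus $(c^v)^Tx\ge-2+(\Gamma-1)\nu_v(x)\ge-2$, which proves part 1.

For part 2, let $T$ be the set of $v$ for which $c^v$ is detected, and assume $T\ne\emptyset$. For each $v\in T$ choose a feasible point $(x^v,z^v)$ with $(c^v)^Tx^v<0$. Then $\theta_v=\theta(x^v)>\Gamma\nu_v(x^v)\ge0$. Define

$$M(v,W)=\frac{f_W(x^v)}{20\,\theta_v}.$$

Safety and (5) give $M\ge0$. There are 20 tables, each with total $\theta_v$, so $M\le1$.

By Lemma 3, the terms of $(h^W)^Tx^v$ in the cells $(e,v_e)$ have zero mean against $\Lambda(W_v)$. By (10), all other cells of $x^v$ have total mass at most $2\theta_v/\Gamma$. Hence

$$\mathbb E[\Lambda(W_v)M(v,W)]\le\frac{2^{21}/\Gamma-2^{-27}}{20}\le-2^{-33}.$$

Since $2^{-21}\cdot2^{-33}=4\eta$, it follows that

$$\sum_{v\in T}\mathbb E[(\Delta(W_v)+2\eta)M(v,W)]\le(-4\eta+3\eta)|T|=-\eta|T|. \tag{11}$$

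Applying Lemma 1 to each $f_W$ gives $M=M_0+\dots+M_R$, where

$$M_0(v,W)=\frac{\beta(W)}{20\,\theta_v},\qquad M_r(v,W)=\Big\langle\frac{S_r(x^v,z^v)}{20\,\theta_v},B_r(W)\Big\rangle.$$

These matrices are nonnegative, so their entries lie in $[0,1]$. Part 1 of Lemma 5 applies to $M_0$ with $d=1$ and to each semidefinite term. By nonnegativity, it remains true with $2\eta$ in place of $\eta$. Part 2 applies to the other terms, since a cone in $\mathbb R^d$ gives a matrix of rank at most $d$. Adding these bounds and comparing with (11) gives $|T|\le C\sum_r\omega_r$. The term for $M_0$ is absorbed because $R\ge1$. □

*Proof of Corollary 1* Choose $n=\Theta(N^{1/3})$ so that (3) has size at most $N$ for all $k\le n$, and take $k=\min\{n,\lfloor L^{1/3}\rfloor\}$. A complete formulation detects all $k^3n^3=\Omega(NL)$ vectors (4), so Proposition 1 gives the first two bounds. In the semidefinite case, either some $d_r$ exceeds $N$, and then $d_r^2\ge NL$, or $\ln(2d_r)\le\ln(2N)$ for all $r$. □

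*Remark 1* For linear formulations, Proposition 1 is sharp up to a constant at every size up to $|V|$. Given $T\subseteq V$, consider $x=2\sum_{v\in T}t_v\mathbf 1^v$ with $t\ge0$ and $\sum_vt_v\le1$. This formulation is safe by (9) and convexity. It has $|T|+1$ inequalities and detects $c^v$ for all $v\in T$.

*Remark 2* The formulation in Proposition 1 may depend on the constraints, on the list of cost vectors and on their common primal–dual pair, which is degenerate. It may not depend on which cost vector is chosen. Remark 1 with $|T|=1$ shows that this restriction is necessary.

For procedures that inspect the cost vector, we have only a conditional bound. The *hyperclique hypothesis* (Lincoln et al, 2018), in the case needed here, concerns 3-uniform hypergraphs on $n$ vertices. It states that for no $\varepsilon>0$ can one decide in time $O(n^{6-\varepsilon})$ whether there are six vertices all of whose triples are edges.

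**Proposition 2** *Assume the hyperclique hypothesis and let $\varepsilon>0$. No algorithm running in time $O(N^{2-\varepsilon})$ distinguishes $Z_{AARC}(c)<Z_{RC}(c)$ from $Z_{ARC}(c)=Z_{RC}(c)$. This holds for (3) with $k=n$ and integer costs of magnitude at most $N$, even if an optimal primal–dual pair of the RC is supplied.*

*Proof* Given a hypergraph on $[n]$, put $h_e(\alpha)=0$ if the three coordinates of $\alpha$ form an edge, and $h_e(\alpha)=1$ otherwise. Let

$$c^Tx=L\,h^Tx-\sum_qx_I(q).$$

This instance, and the primal–dual pair from the proof of Proposition 1, can be written down in time $O(n^3)$. We have $Z_{RC}(c)=0$.

If six suitable vertices exist, they give a $v$ with $h^T\mathbf 1^v=0$, and (9) has cost $-2$. Otherwise Lemma 2 applies to every singleton $Q=\{q\}$. Adding these $L$ inequalities gives $c^Tx\ge0$ on $X_{ARC}$. Since $N=\Theta(n^3)$, the claim follows. □

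## 4 Applications

*Example 1 (Screening by restricted rules)* A natural way to screen for a gap is to solve several restricted problems, each freeing a few coefficients $\pi_r^l$ of the affine rule. Each such problem is a safe formulation. So is any conservative linear reformulation based on lifted, piecewise affine or polynomial rules.

The bound in Proposition 1 adds over a collection of formulations. On (3), a collection chosen in advance with $o(NL)$ inequalities in total therefore finds no saving for a $1-o(1)$ fraction of the cost vectors (4). Yet by (9), each of these vectors has an optimal rule that observes one perturbation and adjusts 20 variables. Sparse optimal rules alone do not yield a small formulation.

*Example 2 (Closed-loop supply chain)* The constants in Proposition 1 are very large. For linear formulations and $L=\Theta(\sqrt N)$, a network model gives the same order with a small constant.

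Take $n$ plants, $n$ warehouses and $n$ retailers. Include all arcs from plants to warehouses, from warehouses to retailers and from retailers back to plants. A circulation $x$ is contracted in advance, and a circulation $y$ with $0\le y\le x$ is operated. Write $x(q)$ and $y(q)$ for the throughputs of plant $q$. The plant has full capacity 2, of which $1+\xi^q$ is available. Contracted throughput may be cancelled only up to the capacity lost:

$$y(q)\le1+\xi^q,\qquad x(q)-y(q)\le1-\xi^q.$$

The RC has size $O(n^2)$ and the AARC has size $O(n^3)$. We show that *every safe and complete linear formulation has $R\ge n^3/8-1$ inequalities.*

As before, $X_{RC}=\{0\}$, and (9) is feasible when $\mathbf 1^v$ is the incidence vector of a directed triangle $v$ through plant $q$. The formulation projects onto a polytope $X\subseteq X_{ARC}$. If $\mathbf 1^v$ lay outside the cone generated by $X$, a separating cost vector would contradict completeness. So $X$ contains a positive multiple of every $\mathbf 1^v$.

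For a node set $U$ with indicator vector $w$, define

$$f_U(x)=\sum_{\text{arcs }(s,t)}\big(2w_sw_t-w_s+\tfrac13\big)x_{st}.$$

A unit flow on a three-arc path $q\to s\to t\to q'$ between plants with $w_q=w_{q'}$ contributes $(w_q+w_s+w_t-1)^2\ge0$. Given $x\in X_{ARC}$, take $\xi^q=2w_q-1$ and a feasible $y$. The circulation $y$ uses only plants in $U$, and the circulation $x-y$ uses only plants outside $U$. Both decompose into such paths, so $f_U(x)\ge0$.

By Lemma 1, the matrix $f_U(\mathbf 1^v)=(|v\cap U|-1)^2$ is a sum of $R+1$ nonnegative matrices of rank at most one. Kaibel and Weltge (2015, proof of Theorem 1) show the following. If $\mathcal A$ and $\mathcal B$ are families of subsets of an $m$-element set with $|a\cap b|\ne1$ for all $a\in\mathcal A$ and $b\in\mathcal B$, then $\mathcal A\times\mathcal B$ contains at most $2^m$ disjoint pairs. The support of each summand thus contains at most $2^{3n}$ disjoint pairs $(v,U)$. All $n^32^{3n-3}$ disjoint pairs must be covered, so $R+1\ge n^3/8$.

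## 5 Conclusion

Sufficient conditions for an adjustability gap can be much smaller than the AARC. In the worst case, however, a linear formulation that is fixed in advance and detects every saving from affine adjustability is as large as the AARC, up to a constant factor. Nonaffine policies and conic constraints of bounded dimension do not change this. Under the hyperclique hypothesis, inspecting the cost vector does not allow detection in time $O(N^{2-\varepsilon})$ either.

These are worst-case results, and structured models may admit smaller complete formulations. Our semidefinite bound counts matrix entries and loses a factor $\ln^8N$. We have not removed that factor or proved a comparable bound on the sum of the block orders. Ellipsoidal uncertainty sets and uncertain recourse remain to be examined.
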